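# Limits and guarantees for algebraic influence bounds in cascade and triggering models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely influence can be bounded by formulas built from matrix operations, short path counts, or message passing. Such formulas have bounded *order* in the Weisfeiler–Leman hierarchy. We show that no pair of bounds of order $k$ can guarantee a ratio below $n/2^{O(k)}$, even for independent cascades on undirected $n$-node graphs with edge probability $1/2$. We then measure error in the transmission rate instead. For undirected independent cascades, we give an upper bound of order three that exceeds the influence at $O(\log n)$ times the rate by at most $1/n$. For triggering models specified by polynomially many trigger sets, a sufficiently small fixed relative error in the rate requires order $\Omega(\log n)$, and order $O(\log^2 n)$ suffices. Finally, seed selection rules of bounded order lose a factor of nearly $\sqrt n$ on some directed networks. The negative results are unconditional, but do not apply to simulation or to methods that use node identifiers.

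## 1 Introduction

The influence of a set of nodes is the expected size of the contagion it starts. Kempe et al. [13] studied it in the linear threshold and independent cascade models, and introduced triggering models as a common generalization. Influence can be estimated by simulation, and for independent cascades even exponentially small infection probabilities admit randomized approximation [9]. A separate literature seeks formulas that relate influence to the structure of the network.

Lemonnier et al. [15] bound influence through a spectral radius, Abbe et al. [1] through nonbacktracking walks, and Lokhov and Saad [16] through message passing. Graph neural networks have been trained to sharpen such estimates [21]. Khim, Jog, and Loh [14] give upper and lower bounds based on walks and paths. For linear threshold models in which each node has total outgoing weight at most $\lambda<1$, their bounds differ by a factor of at most $1/(1-\lambda)$. They leave open the size of the gap for general triggering models.

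We address this question for the whole family of methods at once. Each method above aggregates information over small tuples of nodes without using the nodes' names. We prove that every such method has a gap linear in $n$, however much computation it uses. The gap can nevertheless be controlled when it is measured in the transmission rate. For undirected cascades, a formula of order three achieves a logarithmic factor. For triggering models, the order needed for a factor close to one lies between $\log n$ and $\log^2 n$. We know of no earlier results of these kinds for influence.

The negative results build on the parity constructions of Cai, Fürer, and Immerman [5] and Atserias and Dawar [2], and on Moore–Shannon amplification [19]. Related work shows that randomness adds power to counting logics [8] and limits graph neural networks on other tasks [17]. Our order-three bound uses the log-determinant relaxation [26] and the link between Gaussian fields and percolation [18, 7]. Its logarithmic loss parallels the Park–Pham theorem [22], which gives first-moment certificates for monotone events but no formula for them. Our higher-order bounds use reversible pebbling [4, 23] and a low-degree truncation in the spirit of Razborov [24].

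Section 2 defines the models and the order of a bound. Sections 3 and 4 treat independent cascade and triggering models, and Section 5 treats seed selection. Section 6 lists open questions. Proofs are in the appendices.

## 2 Preliminaries

The node set is $V$, with $n=|V|\ge2$, and $A\subseteq V$ is a nonempty seed set.

### 2.1 Contagion models

We describe all models through *options*. An option $o$ has a head $h(o)\in V$, a tail set $T_o\subseteq V$, and a probability $\pi_o$. The $m\ge1$ options are partitioned into classes. Independently in each class, at most one option is *live*, and $o$ is live with probability $\pi_o$. Infection starts at $A$ and spreads to the head of any live option whose tail set contains an infected node. The influence $\mathcal I(A)$ is the expected final number of infected nodes.

In a **triggering model**, each node $v$ has one class, whose options have head $v$ and list its possible trigger sets.

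In an **independent cascade model** with matrix $B=(b_{uv})$, each edge $(u,v)$ is a class with one option, of probability $b_{uv}$. If $B$ is symmetric, the model is *undirected*. The infected set is then distributed as the union of the bond percolation clusters meeting $A$, and we take the unordered edges as the options.

We write $\mathcal I_t(A)$ for the influence at *rate* $t$, meaning that every $\pi_o$ is multiplied by $t$. For independent cascades we also allow $t>1$, with probabilities capped at one.

### 2.2 The order of a bound

We regard a network as a set of elements with labels on elements and on ordered pairs. For independent cascades, the elements are the nodes, and the labels record $A$ and $B$. For triggering models, the elements are the nodes and options. The labels record which is which, the set $A$, the values $\pi_o$, and the relations $h(o)=v$ and $u\in T_o$.

The *bijective game* on two networks uses $k$ pairs of pebbles. In each round, Spoiler picks up a pair, Duplicator names a bijection $f$ between the networks, and Spoiler places the pair on some $(x,f(x))$. Duplicator loses if no bijection exists or if the pebbled elements fail to match in their labels and equalities.

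Two tuples have the same *$k$-type* if Duplicator can play forever from the position in which they are pebbled. Two networks are *$k$-equivalent* if this holds for the empty tuples. For $k\ge2$, this means that the $(k-1)$-dimensional Weisfeiler–Leman test does not distinguish them [5, 11].

**Definition 1.** A function of a network has *order $k$* if it takes equal values on $k$-equivalent networks.

Call a matrix indexed by tuples *$k$-invariant* if each entry depends only on the $k$-type of its concatenated indices.

**Lemma 1.** *For tuples of length at most $r$ and $k\ge3r$, the $k$-invariant matrices are closed under entrywise operations, transposition, products, and inversion. Their traces and entry sums have order $k$. The sum in a matrix product may be replaced by any symmetric function of its terms.*

Thus the walk-sum bound and $LB_{\rm trig}$ of [14] have order three, as do the spectral bound of [15] and message passing along directed edges. The path bound $LB_j$ of [14] has order $j+1$ for $j\ge2$. Graph neural networks acting on $r$-tuples, without identifiers or random features, have order $O(r)$ [20].

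## 3 Influence bounds for independent cascade models

### 3.1 The gap at bounded order

**Theorem 1.** *There is a constant $C$ such that for all $k\ge1$ and $n\ge C^k$, there are $k$-equivalent simple undirected graphs $G,G'$ on $n$ nodes, each with one seed and all edge probabilities $1/2$, satisfying*
$$\mathcal I^{G}(A)\ge n/8,\qquad \mathcal I^{G'}(A')\le C^k .$$

An upper bound of order $k$ must be at least $n/8$ on both graphs, and a lower bound must be at most $C^k$ on both. This gives the following consequence.

**Corollary 1.** *Let $0<LB\le\mathcal I\le UB$ be bounds of order $k$, valid for all undirected independent cascades. For every $n\ge C^k$, some $n$-node network has $UB/LB\ge n/(8C^k)$.*

For fixed $k$, the trivial bounds $1\le\mathcal I\le n$ are therefore optimal in the worst case, up to a constant. Even a ratio of $n^{1-\gamma}$, for fixed $\gamma>0$, requires order $\Omega(\log n)$.

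### 3.2 Upper bound

Let $B$ be symmetric. Given a partition of $V$ into cells, define
$$J_{ab}=4\sum_{u\in a,\,v\in b}b_{uv}\quad(a\ne b),\qquad J_{aa}=0 .$$
Over diagonal matrices $D$ with $D-J\succ0$, the function $\operatorname{tr}D-\log\det(D-J)$ is strictly convex and has compact sublevel sets. At its unique minimizer,
$$\Gamma=(D-J)^{-1}\quad\text{satisfies}\quad \Gamma_{aa}=1\ \text{ for all }a. \tag{1}$$

Start with $A$ as one cell and all other nodes as singletons. While some distinct cells have $\Gamma_{ab}>1/2$, merge all such pairs and recompute $\Gamma$. Let $[v]$ and $[A]$ be the final cells containing $v$ and $A$, and set
$$UB_*(A)=\sum_{v\in V}\Gamma_{[A],[v]} .$$
This requires at most $n$ convex programs, each in at most $n$ variables.

### 3.3 Closeness of the bound

**Theorem 2.** *The function $UB_*$ has order three. For every undirected independent cascade model,*
$$\mathcal I(A)\le UB_*(A)\le \mathcal I_{\lambda}(A)+\frac1n,\qquad \lambda=16\lceil40\ln n\rceil .$$

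No condition on degrees, cycles, or the spectrum is needed. Applying the theorem to $B/\lambda$ and subtracting $1/n$ gives a lower bound on $\mathcal I(A)$ with the same loss in rate.

**Example.** Seed a leaf of an $n$-node star with edge probability $2/\sqrt n$. Then $\mathcal I_t(A)=O(t^2)$ for $t\ge1$, so $UB_*(A)=O(\log^2n)$. The walk-sum bound of [14] is exponential in $n$.

## 4 Influence bounds for triggering models

### 4.1 Lower bound on the order

The graphs in Theorem 1 are tuned near a critical point. For triggering models, the obstruction survives a fixed change of rate. It applies even to bounds that read the full trigger distributions.

**Theorem 3.** *There are constants $C,\varepsilon_0>0$ such that for all $k\ge1$ and $n\ge C^k$, there are $k$-equivalent acyclic triggering models $G,G'$ on $n$ nodes, each with one seed and at most two options per node, satisfying*
$$\mathcal I^{G}_{1-\varepsilon_0}(A)\ge n/8,\qquad \mathcal I^{G'}(A')\le C^k .$$

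### 4.2 Upper bound on the order

We define an undirected multigraph $H$ whose edges are labeled by options. It has a root and, for each $v\in V$, a target vertex $w_v$. For $v\in A$, the target is the root.

For undirected cascades, $H$ is the network with $A$ contracted to the root, and $w_v=v$ for $v\notin A$. Put $R=n^2$.

Otherwise, put $\ell=\lceil\log_2n\rceil+1$. The vertices of $H$ are the sets $P\subseteq V\setminus A$ of size at most $\ell$, with root $\emptyset$ and $w_v=\{v\}$ for $v\notin A$. Distinct vertices $P$ and $P\cup\{h(o)\}$ are joined by an edge labeled $o$ whenever $T_o$ meets $A\cup P$. Put $R=m(n+1)^\ell$.

In both cases $H$ has at most $R$ edges. Fix $0<\varepsilon<1$, and let $X_o$ indicate that $o$ is live at rate $1-\varepsilon$. Define
$$Q(A)=\min_\varphi\ \mathbb E\Big[\sum_{v\in V}(1-\varphi_{w_v})^2+n^3R\sum_{e=ab\in E(H)}X_{o(e)}(\varphi_a-\varphi_b)^2\Big]. \tag{2}$$
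Here $\varphi_{\rm root}=0$, and each other $\varphi_a$ is a polynomial in the $X_o$ of degree at most $d=\lceil2\varepsilon^{-1}\ln(n^2R)\rceil$. This least-squares problem has the closed form $Q=n-b^{\top}M^{+}b$, given in Appendix E.

**Theorem 4.** *For every model of Section 2.1,*
$$\mathcal I_{1-\varepsilon}(A)-\frac1n\le Q(A)\le\mathcal I(A)+\frac1n .$$
*The function $Q$ has order $O(\varepsilon^{-1}(\log^2n+\log m))$. For undirected independent cascades it has order $O(\varepsilon^{-1}\log n)$.*

Theorems 3 and 4 determine the required order up to a logarithmic factor.

**Corollary 2.** *Fix $0<\varepsilon\le\varepsilon_0$. Consider functions $F$ with $\mathcal I_{1-\varepsilon}-1\le F\le\mathcal I+1$ on all $n$-node triggering models with at most $n^2$ options. The least order of such a function is $\Omega(\log n)$ and $O(\log^2n)$.*

## 5 Maximizing influence

A *selection rule of order $k$* chooses one seed in an unseeded network. The probability of choosing a node depends only on its $k$-type. Maximizing an order-$k$ estimate of $\mathcal I(\{v\})$, with uniform tie-breaking, is a rule of order $k+1$, since one pebble can remain on $v$.

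**Theorem 5.** *There is a constant $C$ such that for every rule of order $k$ and every integer $q\ge2$, there is a directed independent cascade model on at most $C^kq^2(\log_2q)^3$ nodes on which the rule achieves, in expectation, at most $7/q$ times the best single-seed influence.*

For fixed $k$, the loss is $\Omega(\sqrt n/\log^{3/2}n)$. In contrast, simulation finds a nearly optimal single seed in polynomial time.

## 6 Discussion

Formulas of bounded order cannot approximate influence on all networks at a prescribed rate, although they can locate the rate within a logarithmic factor for undirected cascades. Three questions remain open:

- Can the factor of $\log n$ between the bounds of Corollary 2 be removed?
- Does Theorem 2 extend to directed networks, and is its logarithmic loss necessary at bounded order?
- Does polylogarithmic order determine independent cascade influence approximately, with no change of rate?

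We have not optimized the constants, and those in the negative results are very large.

## Appendix A: Tools

### A.1 Proof of Lemma 1

Suppose $(x,z)$ and $(x',z')$ have the same $k$-type. Playing up to $r$ further rounds gives a bijection $y\mapsto y'$ of index tuples such that $(x,y,z)$ and $(x',y',z')$ have the same type. This matches the terms $M(x,y)N(y,z)$ in the two networks. The same argument handles traces and entry sums.

By Cayley–Hamilton, $M^{-1}$ is a polynomial in $M$ whose coefficients are determined by the traces of powers of $M$. The remaining claims are immediate. ∎

### A.2 Parity systems and their lifts

A *parity system* consists of equations $\sum_{i\in S_j}x_i=c_j$ over $\mathbb F_2$, with $|S_j|=3$. It is *$w$-consistent* if there is a nonempty family $\mathcal P$ of partial assignments, closed under restriction, such that:

- each member satisfies the equations contained in its domain;
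- each member with fewer than $w$ variables extends within $\mathcal P$ to any further variable.

Homogeneous systems are $w$-consistent, and so are subsystems and disjoint unions of $w$-consistent systems.

A *lift* $G(c)$ is a network built from a fixed set of *sites*. Each site $z$ has a scope, which is empty, a single variable, or the triple $S_j$ of an equation. The elements are the pairs $(z,\alpha)$, where $\alpha$ assigns values to the scope and, in the last case, satisfies equation $j$. The label of $(z,\alpha)$ depends only on $z$. The label of a pair $(z,\alpha),(z',\alpha')$ depends only on $z$, $z'$, and the values of $\alpha+\alpha'$ on the common variables.

The next two lemmas adapt standard arguments [2, 3, 25].

**Lemma 2.** *If the system with right-hand side $c+c'$ is $3k$-consistent, then $G(c)$ and $G(c')$ are $k$-equivalent. Moreover, some site-preserving bijection preserves the $k$-type of every element.*

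*Proof.* Duplicator maintains $p\in\mathcal P$ on the union of the pebbled scopes, with every pebbled pair of the form $(z,\alpha),(z,\alpha+p)$. Such pairs preserve labels and equalities.

When a pair is picked up, she restricts $p$ to the remaining scopes. For each site $z$ she chooses an extension $p_z\in\mathcal P$ to its scope, and she plays the bijection $(z,\alpha)\mapsto(z,\alpha+p_z)$. If Spoiler chooses site $z$, she continues with $p_z$. Her first bijection proves the last claim. ∎

**Lemma 3.** *There are $a,\theta>0$ such that for all large $N$, some system with $N$ variables and $16N$ equations has these properties:*

1. *It is $\lfloor aN\rfloor$-consistent.*
2. *Every assignment violates at least $4N$ equations.*
3. *Every set of at most $\theta N$ variables meets at most $N/4$ equations.*

*Proof.* Choose the triples and right-hand sides independently and uniformly. Property 2 fails with probability at most $2^Ne^{-2N}$, by Hoeffding's inequality. Property 3 fails with probability at most $2^{17N}(3\theta)^{N/4}$, which is $o(1)$ for small $\theta$.

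For $u=\lfloor7s/4\rfloor$, the probability that some $s$ equations involve at most $u$ variables is at most
$$\binom{16N}{s}\binom Nu\Big(\frac uN\Big)^{3s}\le\big(C_0(s/N)^{1/4}\big)^s,$$
where $C_0$ is absolute. For small $a$, the sum over $1\le s\le4aN$ is $o(1)$. Put $w=\lfloor aN\rfloor$. We may therefore assume that any $1\le s\le4w$ equations involve more than $7s/4$ variables. More than $s/2$ of these occur exactly once, and so appear in the sum of the equations.

Let $\mathcal P$ consist of the assignments to at most $w$ variables that satisfy every sum of at most $2w$ equations whose support lies in their domain. It contains the empty assignment and is closed under restriction.

Take $p\in\mathcal P$ with fewer than $w$ variables, and a new variable $x_i$. Suppose two such sums each determine $x_i$ from $p$. Adding them gives a sum of at most $4w$ equations supported in the domain of $p$. By the previous bound, it uses at most $2w$ equations, so $p$ satisfies it. The two values of $x_i$ therefore agree, and $p$ extends. ∎

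### A.3 Chains

A *stage* is a piece of a network that passes infection onward exactly when it is *crossed*, an event determined by its own options.

**Lemma 4.** *Fix $\Delta\ge2$. Suppose stage $j\ge0$ has open and closed versions of equal size, at most $W\Delta^j$. The open version is crossed with probability at least $1-\eta_j$, where $\sum_j\eta_j\le1/2$. The closed version is crossed with probability at most $(5/8)^{2^j}$.*

*For $n\ge2W+2$, place a seed and stages $0,\dots,j_*$ in series, with $j_*$ maximal subject to using at most $n/2$ nodes. Attach the remaining nodes as leaves, each infected with probability at least $1/2$ if all stages are crossed, and never otherwise. The influence is at least $n/8$ with open stages and $O_\Delta(W)$ with closed stages.*

*Proof.* All open stages are crossed with probability at least $1/2$, and there are at least $n/2$ leaves. Maximality gives $n\le4W\Delta^{j_*+1}$. Hence the influence with closed stages is at most
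$$1+W+\sum_{j\ge0}4W\Delta^{j+1}(5/8)^{2^j}=O_\Delta(W).\qquad∎$$

## Appendix B: Proof of Theorem 1

The *reliability* of a graph with terminals $s,s'$ is the probability that live edges connect them. We construct equivalent graphs with different reliabilities and then amplify the difference.

**Step 1: The skeleton.** Lemma 3 gives an unsatisfiable $3k$-consistent system with $O(k)$ equations and right-hand side $c$. Passing to an unsatisfiable component, assume its incidence graph is connected.

The graph $H_0$ has terminals $s,s'$ and a vertex for each equation. For each variable it has a path with one vertex per occurrence, and that vertex is joined to the corresponding equation. Join $s$ to the first vertex of every path, and $s'$ to the last vertex of one path. Every nonterminal has degree two or three.

The graph $H_0+ss'$ is 2-connected. Deleting $s$ leaves it connected because the incidence graph is connected. Deleting $s'$ or an equation vertex leaves every path attached to $s$. After deleting a path vertex, every equation still reaches $s$ through another variable, and every remaining path vertex is adjacent to an equation.

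**Step 2: The reliabilities differ.** Let $Z(c)$ be the following lift. Equation vertices have scope $S_j$, path vertices have their variable as scope, and terminals have empty scope. Elements over adjacent sites are adjacent when their assignments agree. At most four edges lie over each edge $e$ of $H_0$; give them probability $q_e$.

The reliability equals $\sum_F\mu(F)\prod_{f\in F}q_f$, where $F$ ranges over edge sets and
$$\mu(F)=\sum_{U\subseteq F}(-1)^{|F\setminus U|}\,\mathbf 1\{U\text{ connects }s,s'\}.$$
Consider the coefficient of $\prod_{e\in E(H_0)}q_e$. It comes from sets $F$ containing exactly one edge over each edge of $H_0$.

If $F$ has a nonterminal of degree one, its pendant edge never affects the connection, so $\mu(F)=0$. Otherwise, the two or three edges meeting each nonterminal site meet at a single element. Then $F$ is a copy of $H_0$ corresponding to a solution of the system. The coefficient is thus $\mu(E(H_0))$ times the number of solutions.

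Let $\rho$ be the graphic rank function of $H_0+ss'$. The connection indicator is $1+\rho(U)-\rho(U+ss')$, so
$$\mu(E(H_0))=\pm\sum_{U\subseteq E(H_0+ss')}(-1)^{|U|}\rho(U).$$
Up to sign this is Crapo's beta invariant, which is nonzero for a 2-connected loopless graph [6]. Hence the coefficient vanishes for $Z(c)$ but not for $Z(0)$.

The difference of the reliabilities is therefore a nonzero polynomial of degree at most four in each $q_e$. It is nonzero at some point of $\{2^{-1},\dots,2^{-5}\}^{E(H_0)}$. Replace each edge of probability $2^{-i}$ by a path of $i$ edges of probability $1/2$. The graphs remain lifts, with each new site taking the larger scope of the edge's endpoints. They have $L=O(k)$ edges, so their reliabilities are distinct multiples of $2^{-L}$.

**Step 3: Centering.** The Wheatstone bridge is $K_4$ with the edge between its terminals removed. If each edge is live with probability $p$, its reliability is $\psi(p)=2p^2+2p^3-5p^4+2p^5$, and
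$$\psi(\tfrac12+u)=\tfrac12+\tfrac{13}{8}u-3u^3+2u^5. \tag{3}$$
Placing a bridge with $p=1/2$ in series or in parallel changes a reliability $x$ to $x/2$ or $(1+x)/2$. Thus every multiple of $2^{-L-3}$ in $(0,1)$ is the reliability of a simple graph with $O(L)$ edges and nonadjacent terminals.

Let $\bar p$ be the mean of the two reliabilities from Step 2. If $\bar p\ge1/2$, place each graph in series with a graph whose reliability is within $2^{-L-3}$ of $1/(2\bar p)$. If $\bar p<1/2$, do the same for failure probabilities, using a parallel connection. One resulting reliability is at least $1/2+2^{-L-3}$, and the other is at most $1/2-2^{-L-3}$.

**Step 4: Amplification.** Repeatedly substitute five copies of the current graph for the edges of a bridge. By (3), the distance from $1/2$ grows by a factor of at least $\sqrt2$ while it is at most $1/4$. Since $\psi$ is increasing, after $2L+2$ substitutions the reliabilities are at least $3/4$ and at most $1/4$.

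For $p\le1/4$ we have $\psi(p)\le\frac52p^2$, and $\psi(1-p)=1-\psi(p)$. After $j$ further substitutions, the reliabilities are at least $1-\eta_j$ and at most $\eta_j$, where
$$\eta_j=\tfrac25(5/8)^{2^j}. \tag{4}$$
These graphs have $2^{O(k)}5^j$ nodes, and $\sum_j\eta_j<1/2$. Use them as the open and closed stages in Lemma 4.

The two final graphs are simple. They are lifts of a disjoint union of copies of the system, with every node outside the copies of $Z$ having empty scope. Their right-hand sides differ by $c$ in each copy, so Lemma 2 makes them $k$-equivalent. ∎

## Appendix C: Proof of Theorem 2

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Its Schur complements are again matrices of this kind. In particular, $\Gamma\ge0$ entrywise. Write $\Gamma[P]$ for the principal submatrix on a set $P$ of cells.

**The upper bound.** At termination, all off-diagonal entries of $\Gamma$ are at most $1/2$. The matrix $K=\Gamma[P]^{-1}$ is a Schur complement of $D-J$. Since $\mathbf 1^\top K\mathbf 1\ge0$, we have $\sum_{a\ne b}|K_{ab}|\le\operatorname{tr}K$. Hence
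$$|P|=\operatorname{tr}(K\,\Gamma[P])\ge\operatorname{tr}K-\tfrac12\sum_{a\ne b}|K_{ab}|\ge\tfrac12\operatorname{tr}K .$$
The arithmetic–geometric mean inequality gives $\det K\le2^{|P|}$, so $\det\Gamma[P]\ge2^{-|P|}$.

The path expansion of an inverse matrix [12] states that, for $a\ne b$,
$$\Gamma_{ab}=\sum_{P:a\to b}\det\Gamma[P]\prod_{e\in P}J_e ,$$
where the sum is over simple paths of cells. A path with $j\ge1$ edges has $\det\Gamma[P]\ge2^{-j-1}\ge4^{-j}$. Therefore
$$\Gamma_{ab}\ge\sum_{P:a\to b}\prod_{e\in P}(J_e/4).$$

In the graph with cells contracted, edges are independently live with probabilities at most $J_e/4$. If $v\notin[A]$ is infected, some path from $[A]$ to $[v]$ is live. By the union bound, this has probability at most $\Gamma_{[A],[v]}$. Nodes in $[A]$ contribute one to $UB_*$, so $\mathcal I(A)\le UB_*(A)$.

**Closeness.** Put $r=\lceil40\ln n\rceil$. Fix any partition that occurs in the procedure. Let $\tau(a,b)$ be the probability that cells $a,b$ are connected in the contracted graph at rate $\lambda=16r$. We claim that
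$$\tau(a,b)\ge1-\big(1-\tfrac2\pi\Gamma_{ab}\big)^r-ne^{-r/8}. \tag{5}$$

Let $\xi\sim N(0,\Gamma)$. Given $|\xi|$, the signs of $\xi$ form a zero-field ferromagnetic Ising model with couplings $J_{xy}|\xi_x\xi_y|$. An Ising correlation with couplings $\beta_e\ge0$ is at most the connection probability in independent percolation with probabilities $1-e^{-2\beta_e}$. This follows from the Edwards–Sokal identity and the random-cluster comparison inequality [10, Chapters 1 and 3].

Averaging over $\xi$, this percolation connects $a$ to $b$ with probability at least
$$\mathbb E[\operatorname{sgn}\xi_a\operatorname{sgn}\xi_b]=\tfrac2\pi\arcsin\Gamma_{ab}\ge\tfrac2\pi\Gamma_{ab}.$$

Take the union of $r$ independent copies of the percolation, with fields $\xi^1,\dots,\xi^r$. Put $\chi_x=\sum_i(\xi^i_x)^2$. Given the fields, the edges of the union are independent, with probabilities at most $1-e^{-J_{xy}(\chi_x+\chi_y)}$.

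By (1), each $\chi_x$ is chi-squared with $r$ degrees of freedom, so $\Pr(\chi_x>2r)\le(2/e)^{r/2}\le e^{-r/8}$. Outside an event of probability $ne^{-r/8}$, the edge probabilities are thus at most $1-e^{-4rJ_{xy}}$. The contracted graph at rate $16r$ has edge probabilities at least this large. This proves (5).

Put $\delta=(n+1)e^{-r/8}$. By (5), each merged pair is connected, in the contracted graph of its round, with probability at least $1-\delta$. At most $n-1$ such pairs generate all the merges. By induction over the rounds, with probability at least $1-(n-1)\delta$, each final cell lies in one component of the live graph with only $A$ contracted.

For $0\le x\le1/2$ and $r\ge2$, we have $1-(1-2x/\pi)^r\ge x$. Applying (5) to the final partition, every $v$ is infected at rate $\lambda$ with probability at least $\Gamma_{[A],[v]}-n\delta$. Sum over $v$ and use $n^2\delta\le1/n$.

**Order.** Represent a matrix $Y$ indexed by cells as $\tilde Y_{uv}=Y_{[u],[v]}$. Products and traces of cell matrices become products and traces of node matrices, with the summation index $u$ weighted by $1/|[u]|$. Hence the operations of Lemma 1 preserve 3-invariance for cell matrices, provided the relation $[u]=[v]$ is 3-invariant. This holds initially.

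For a sufficiently small step size $\gamma$, the minimizer in (1) is the limit of gradient descent,
$$D\leftarrow D-\gamma\big(I-\operatorname{Diag}((D-J)^{-1})\big),$$
started at $(1+\sum_{a,b}J_{ab})I$. For two equivalent networks, choose a step size that works for both. The iterates agree on pairs of equal type, and so do their limits. Merging is an entrywise threshold followed by transitive closure, which preserves 3-invariance. Thus $UB_*$ has order three. ∎

## Appendix D: Proof of Theorem 3

Take a system from Lemma 3. Given a set of input nodes, form a gadget with three layers.

- For each equation $j$ and each of its four solutions $\alpha$, there is a *clause node* $(j,\alpha)$. With probability $1/2$, its trigger set is the input set.
- For each variable $i$, there is a *variable node*. It chooses $x_i\in\mathbb F_2$ uniformly and has trigger set $\{(j,\alpha):i\in S_j,\ \alpha_i\ne x_i\}$.
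- There are $N$ *output nodes*, each with all variable nodes as its trigger set.

The gadget is crossed if an infected input leads to an infected output. It is a lift: clause nodes and their options have scope $S_j$, the options of variable $i$ have scope $\{i\}$, and all other scopes are empty.

For an assignment $x$, equation $j$ contributes three clause nodes to the union of the variable nodes' trigger sets if $x$ satisfies it, and four otherwise.

For the homogeneous system at rate one, the gadget fails if $x=0$ and the corresponding $48N$ clause nodes have no live option. So it fails with probability at least $2^{-49N}$.

Now take the unsatisfiable system at rate $1-\varepsilon_0$. Suppose at most $\theta N$ variable nodes have no live option, and complete the other values to an assignment. By properties 2 and 3, the live trigger sets cover at least $48N+4N-4(N/4)=51N$ clause nodes. The failure probability is therefore at most
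$$2^N\varepsilon_0^{\theta N}+\Big(\frac{1+\varepsilon_0}2\Big)^{51N}+\varepsilon_0^N\le2^{-50N},$$
for a small absolute $\varepsilon_0$ and all large $N$. The last term accounts for the output nodes.

Choose a large even $N_0=O(k)$ with $\lfloor aN_0\rfloor\ge3k$, and put $N_j=N_0+2j$. Stage $j$ consists of $2^{49.5N_j}$ gadgets with parameter $N_j$ in series. It has at most $2^{50N_j}$ nodes.

Its open version uses the unsatisfiable system and fails at rate $1-\varepsilon_0$ with probability at most $2^{-N_j/2}\le2^{-j-2}$. Its closed version uses the homogeneous system and is crossed at rate one with probability at most $\exp(-2^{N_j/2})\le(5/8)^{2^j}$.

Give the leaves the last output layer as their trigger set. Lemma 4, with $W=2^{50N_0}$ and $\Delta=2^{100}$, gives the influence bounds. Lemma 2 gives $k$-equivalence. ∎

## Appendix E: Proof of Theorem 4

**The graph $H$ represents infection.** We show that $v$ is infected exactly when live edges of $H$ join $w_v$ to the root. This is immediate for undirected cascades. In the general case, every set on a live walk from $\emptyset$ consists of infected nodes.

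Conversely, take a shortest infection path from $A$ to $v$. Starting from a path node in $A\cup P$, with the subsequent path nodes outside $P$, one can add a node at most $2^i$ steps ahead using at most $i+1$ extra elements at any time. For $i=0$ this is one edge of $H$. For larger $i$, add the midpoint recursively, then the endpoint, and then remove the midpoint by reversing the first sequence of moves. Taking $i=\ell-1$ joins $\emptyset$ to $\{v\}$.

**Lower bound on $Q$.** Fix $\varphi$ and an outcome of $X$. Let $\mathcal E$ be the sum over edges in (2), without its factor $n^3R$. If $v$ is infected, Cauchy–Schwarz along a live path gives $\varphi_{w_v}^2\le R\mathcal E$. The expression inside the expectation is therefore at least
$$\#\{\text{infected nodes}\}-2n\sqrt{R\mathcal E}+n^3R\,\mathcal E\ \ge\ \#\{\text{infected nodes}\}-\frac1n .$$
Taking expectations gives $Q\ge\mathcal I_{1-\varepsilon}-1/n$.

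**Upper bound on $Q$.** Draw the live options $Y$ at rate one. Obtain $X$ by erasing each class's choice independently with probability $\varepsilon$. Define $Ug=\mathbb E[g(Y)\mid X]$.

For a mean-zero function $g$ of one class, $\|Ug\|_2^2\le(1-\varepsilon)\|g\|_2^2$. Indeed, equality holds if the erasure is also revealed, and forgetting it cannot increase the norm.

Use the orthogonal Efron–Stein decomposition, whose components are indexed by sets of classes. Since $U$ is a tensor product, it maps each component on $j$ classes to the corresponding component, multiplying its squared norm by at most $(1-\varepsilon)^j$. The components on at most $d$ classes span the polynomials of degree at most $d$. If $\Pi$ is the orthogonal projection onto these polynomials, then
$$\|(I-\Pi)Ug\|_2^2\le(1-\varepsilon)^{d}\|g\|_2^2. \tag{6}$$

Let $g_a(Y)$ indicate that vertex $a$ is not joined to the root, and choose $\varphi_a=\Pi Ug_a$. Then $\varphi_{\rm root}=0$. Both operators are contractions that fix constants, so
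$$\mathbb E(1-\varphi_{w_v})^2\le\|1-g_{w_v}\|_2^2=\Pr(v\text{ is infected at rate one}).$$

Consider an edge $ab$ labeled $o$. If $X_o=1$, then $Y_o=1$ and $g_a=g_b$. Thus $X_oU(g_a-g_b)=0$, and
$$X_o(\varphi_a-\varphi_b)=-X_o(I-\Pi)U(g_a-g_b).$$
By (6), all edges together contribute at most $n^3R^2(1-\varepsilon)^d\le1/n$ to (2). Hence $Q\le\mathcal I+1/n$.

**Order.** Index the coefficients of $\varphi$ by pairs $(p,\sigma)$. Here $p$ is a tuple naming a nonroot vertex of $H$, and $\sigma$ is a tuple of at most $d$ options, with monomial $X_\sigma$. Redundant names do not change the minimum. Invalid tuples receive zero rows and columns.

Let $T$ be the diagonal indicator of the nonroot targets, and let $\mathcal L(X)$ be the Laplacian of the live edges of $H$. The objective is $n-2b^\top y+y^\top My$, where
$$b_{p,\sigma}=T_{pp}\,\mathbb EX_\sigma,\qquad M_{(p,\sigma),(p',\sigma')}=\mathbb E\big[X_\sigma X_{\sigma'}(T+n^3R\,\mathcal L(X))_{pp'}\big].$$
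It is bounded below, so its minimum is $n-b^\top M^+b$, where $M^+$ is the pseudoinverse.

The expectation of a monomial is zero if it contains two distinct options of one class. Otherwise it is the product of $(1-\varepsilon)\pi_o$ over its distinct options. An option is named by at most two elements, so the indices have length at most $r=\ell+2d$, with $\ell=1$ in the undirected case. Each entry is determined by the type of its indices together with a sum over one further option. Hence $M$ and $b$ are $3r$-invariant.

By Lemma 1, all moments $b^\top M^jb$ have order $3r$. They determine the finitely supported spectral measure of $M$ at $b$, and hence $b^\top M^+b$. Substituting the values of $R$ gives the stated orders. ∎

## Appendix F: Proof of Theorem 5

Take the open and closed stages of Appendix B, with $j$ minimal such that $\eta_j\le1/q$. By (4), they have at most $W=2^{O(k)}(\log_2q)^3$ nodes, and $\eta_j\le1/4$. Put $L=qW+1$.

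Create $q$ stars of $L$ nodes each, with edges of probability one directed away from the center. Also create $q$ blocks. Each block has $q$ stages that share their first terminal, called its hub. In every block, the second terminal of stage $i$ has a directed edge of probability one to the center of star $i$. The network has $n\le2qL$ nodes.

Let $G_b$ have open stages in block $b$ and closed stages elsewhere. By Lemma 2, a rule of order $k$ gives each block the same total probability in all the networks $G_b$. Choose a block $b$ that receives probability at most $1/q$.

In $G_b$, the hub of block $b$ has influence at least $3qL/4$. A node in another block can infect its own block and the star of its own stage. It reaches any other star only by crossing a closed stage. Its influence is therefore at most $2L+q\eta_jL\le3L$, and a node in a star has influence at most $L$.

The rule thus achieves expected influence at most $n/q+3L\le5L$, which is at most $7/q$ times the optimum. ∎
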